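\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Closed-loop Solvability under Quadratic Growth for Discrete-time Stochastic Linear-Quadratic Control with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when an open-loop solvable discrete-time stochastic linear-quadratic (LQ) problem has an optimal feedback with bounded gain. The horizon $N$ is finite, the weights are bounded, random and indefinite, and the system matrices are random with bounded conditional second moments.
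Firstly, we introduce a truncated Riccati equation in which small eigenvalues are discarded. Suppose that the cost grows quadratically, with constant $\gamma>0$, away from the kernel of its Hessian. Then every positive threshold below $\gamma/N$ gives a bounded feedback that is exactly optimal wherever the value is finite, and the bound $\gamma/N$ is sharp.
Secondly, we prove a converse. If an open-loop solvable problem violates the growth condition, then adding one uncontrolled scalar state produces a problem with the same Hessian that is open-loop but not closed-loop solvable.
For deterministic coefficients the growth condition follows from convexity. Hence, in the equivalence theorem of Sun, Wu and Li, weak closed-loop solvability can be replaced by closed-loop solvability.
Finally, we show that the perturbed gains used in that theorem may diverge, and that for convex problems with deterministic coefficients an extrapolation of them converges at a linear rate.
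\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) control goes back to Kalman \cite{Kalman}. Wonham \cite{Wonham} carried it over to stochastic systems, and Bismut \cite{Bismut} allowed the coefficients to be random. Under the classical positivity assumptions on the weights, the optimal control is unique and a Riccati equation expresses it as a state feedback. Chen, Li and Zhou \cite{CLZ} then observed that a stochastic problem can be well posed with indefinite weights. In discrete time, Ait Rami, Chen and Zhou \cite{ACZ} treated such problems by a generalized Riccati equation, in which the inverse is replaced by the Moore--Penrose pseudoinverse.

For indefinite problems, the existence of an optimal control (open-loop solvability) has to be distinguished from the existence of an optimal feedback (closed-loop solvability). For It\^o systems the second property is strictly stronger \cite{SLY}. Wang, Sun and Yong \cite{WSY} proved that the first is equivalent to \emph{weak} closed-loop solvability, in which the gain may blow up, and Wen, Li and Xiong \cite{WLX} extended this to regime switching. Sun, Wu and Li \cite{SWL} considered the discrete-time system
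\begin{equation}\label{source}
x_{t+1}=A_tx_t+B_tu_t+b_t+(C_tx_t+D_tu_t+\sigma_t)w_t
\end{equation}
with deterministic matrices and weights. Their main result \cite[Theorem 5]{SWL} states that open-loop and weak closed-loop solvability are equivalent. It obtains the weak strategy as the limit of the optimal strategies for the control weights $R_t+\varepsilon I$.

Other work in discrete time is closely related. For homogeneous problems with deterministic coefficients and a transmission delay, Ni, Yiu, Zhang and Zhang \cite[Section 4]{NYZZ} characterized solvability at a fixed initial pair by range conditions along trajectories, and obtained a pseudoinverse feedback. Song and Liu \cite{SL} studied mean-field problems, and Wu, Li and Meng \cite{WLM} studied games with random coefficients. In continuous time, a solvable problem with random coefficients may have no admissible optimal feedback \cite{LWZ}. The standard hypothesis under which a feedback representation is obtained for random coefficients is uniform convexity of the cost \cite{SXY}, which forces the optimal control to be unique.

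When the coefficients are random and uniform convexity fails, the pseudoinverse and the perturbation method can both miss a bounded optimal feedback.

\begin{example}\label{ex1}
Let $\delta$ be uniform on $(0,1)$ and known to the controller from time $1$ on, and let there be no other randomness. Consider
\[
x_1=x_0,\qquad x_2=x_1+u_1,\qquad x_3=x_2+\delta u_2,\qquad J(x_0,u)=\E x_3^2 .
\]
The generalized Riccati equation gives the gains $K_2=-1/\delta$ and $K_1=0$. The resulting control $u_2=-x_0/\delta$ is not square integrable if $x_0\ne0$. The perturbed gain $K^\varepsilon_2=-\delta/(\delta^2+\varepsilon)$ tends to the same unbounded function $-1/\delta$.

Now fix $\tau\in(0,1)$ and run the Riccati equation again, inverting only those numbers that exceed $\tau$. This gives
\[
K_2=-\delta^{-1}1_{\{\delta^2>\tau\}},\qquad P_2=1_{\{\delta^2\le\tau\}},\qquad K_1=-1_{\{\delta^2\le\tau\}} .
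\]
These gains are bounded and produce $x_3=0$. They are exactly optimal, although no limit $\tau\to0$ has been taken.
\end{example}

The example raises the question of when truncation is exact, and of what happens otherwise. The answer depends on the Hessian $M$ of the cost, through the best constant $\gamma$ in the growth inequality
\begin{equation}\label{growth}
\ip{Mu}{u}\ \ge\ \gamma\,\mathrm{dist}(u,\ker M)^2 .
\end{equation}
Uniform convexity is the special case $\gamma>0$, $\ker M=\{0\}$. We work on a finite horizon with an arbitrary filtration, under the boundedness Assumptions \ref{A1}--\ref{A2}.

Firstly, if $\gamma>0$, then every threshold $0<\tau<\gamma/N$ gives a bounded feedback that is optimal wherever the value is finite (Theorem \ref{thm1}). In the setting of \cite{SWL}, convexity implies $\gamma>0$, so finiteness, open-loop solvability and closed-loop solvability coincide (Theorem \ref{thm2}).
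Secondly, for an open-loop solvable problem, $\gamma>0$ holds if and only if open-loop solvability implies closed-loop solvability for every extension by one uncontrolled scalar state (Theorem \ref{thm3}). This is our main result. It identifies the weakest condition on the Hessian under which the word ``weak'' can be removed. If unbounded gains are admitted, no condition is needed (Theorem \ref{thm4}).
Finally, we determine the behaviour of the perturbed gains for convex problems that have deterministic coefficients, or have $\gamma>0$ and continuously distributed noise (Theorem \ref{thm5}). These gains have at most a simple pole at $\varepsilon=0$, and the pole does occur. Thus the equivalence stated in \cite[Theorem 5]{SWL} is true, but its convergence assertion needs correction. No result of \cite{SWL} is used below.

Skipping small pivots is a familiar device in the Cholesky factorization of nearly singular matrices \cite{Wright}, and our truncation is a block version of it. The Hilbert space formulation and the completion of squares are standard \cite{ACZ,SLY,NYZZ}. To our knowledge, the exactness of the truncated feedback and the converse in Theorem \ref{thm3} are new.

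Section II formulates the problem and collects properties of the Hessian. Section III develops the truncation method, and Section IV proves the main result. Section V returns to the perturbation method, and Section VI gives examples.

\emph{Notations:} $(\Omega,\cF,\mathbb P)$ is a probability space with a filtration $\cF_{-1}\subseteq\cF_0\subseteq\dots\subseteq\cF_{N-1}$, where $\cF_{-1}$ is trivial. We put $\mathbb N=\{0,\dots,N-1\}$ and $\E_t=\E[\,\cdot\,|\cF_{t-1}]$. For a matrix $Y$, the transpose, pseudoinverse and operator norm are $Y'$, $Y^\dagger$ and $|Y|$, and $\|Y\|_\infty$ is the essential supremum of $|Y|$. The spaces of square integrable $\cF_{t-1}$-measurable vectors in $\R^n$ and $\R^m$ are $\cX_t$ and $\cZ_t$. We set $\cU_t=\cZ_t\oplus\dots\oplus\cZ_{N-1}$, $\cU_N=\{0\}$ and $\cU=\cU_0$, with the $L^2$ inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Extension by zero makes $\cU_{t+1}$ a subspace of $\cU_t$. The map $\pi_t:\cU_t\to\cZ_t$ takes the first component.

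\section{Problem Formulation}

The state equation and the cost are
\begin{align}
x_{t+1}&=F_tx_t+G_tu_t+f_t,\qquad t\in\mathbb N,\label{sys}\\
J(x_0,u)&=\E\Big(\sum_{t=0}^{N-1}\big[x_t'Q_tx_t+2u_t'S_tx_t+u_t'R_tu_t+2x_t'q_t+2u_t'\rho_t\big]+x_N'Hx_N+2x_N'g\Big).\label{cost}
\end{align}
We call $(f,q,\rho,g)$ the inhomogeneous terms. Setting them to zero gives the homogeneous problem.

\smallskip
\emph{Problem (SLQ).} Given $x_0\in\R^n$, minimize $J(x_0,u)$ over $u\in\cU$. The infimum is denoted by $V(x_0)$.
\smallskip

The next two assumptions are in force throughout.

\begin{assumption}\label{A1}
$F_t$, $G_t$ and $f_t$ are $\cF_t$-measurable, $\E|f_t|^2<\infty$, and $\E_t(|F_t|^2+|G_t|^2)\le c$ for a constant $c$.
\end{assumption}

\begin{assumption}\label{A2}
$Q_t,S_t,R_t$ are bounded and $\cF_{t-1}$-measurable, and $H$ is bounded and $\cF_{N-1}$-measurable. The matrices $Q_t,R_t,H$ are symmetric. Moreover $q_t\in\cX_t$, $\rho_t\in\cZ_t$ and $g\in\cX_N$.
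\end{assumption}

Two further conditions are used only where they are mentioned.
\begin{itemize}
\item[(D)] The matrices $Q_t,S_t,R_t,H$ are deterministic, and so is $\E_t[\alpha\beta]$ for any two entries $\alpha,\beta$ of $(F_t,G_t)$.
\item[(C)] For $0\le t\le N-2$ there is an $\cF_t$-measurable real random variable $\theta_t$ that is independent of $\cF_{t-1}$ and has a continuous distribution function.
\end{itemize}
System (\ref{source}) is the case $F_t=A_t+w_tC_t$, $G_t=B_t+w_tD_t$, $f_t=b_t+w_t\sigma_t$, with $\E_tw_t=0$ and $\E_tw_t^2=1$. So the problem of \cite{SWL} satisfies (D). The filtration of independent Gaussian noises satisfies (C).

\begin{definition}
Problem (SLQ) is open-loop solvable at $x_0$ if $J(x_0,\cdot)$ has a minimizer in $\cU$. It is open-loop solvable if this holds at every $x_0\in\R^n$.
\end{definition}

\begin{definition}
Let $K_t\in\R^{m\times n}$ and $v_t\in\R^m$, $t\in\mathbb N$, be $\cF_{t-1}$-measurable and independent of $x_0$. The outcome of $(K,v)$ at $x_0$ is the control generated by $u_t=K_tx_t+v_t$ and (\ref{sys}). The pair is a \emph{closed-loop strategy} if every $K_t$ is bounded and $v\in\cU$. It is a \emph{weak closed-loop strategy} if all its outcomes lie in $\cU$. It is optimal at $x_0$ if its outcome minimizes $J(x_0,\cdot)$ over $\cU$. Problem (SLQ) is (weakly) closed-loop solvable if some (weak) closed-loop strategy is optimal at every $x_0$.
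\end{definition}

This adapts the notions of \cite{WSY,SWL} to random gains. A closed-loop strategy with deterministic $K$ is a closed-loop strategy in the sense of \cite{SWL}, and hence also a weak one in that sense.

\begin{definition}\label{def3}
A \emph{scalar extension} of Problem (SLQ) is obtained by adding a state $\chi_{t+1}=a_t\chi_t$, with initial value $\chi_0\in\R$, and adding $2\E\sum_{t\in\mathbb N}\chi_tu_t's_t$ to the cost. Here $a_t\in\R$ is $\cF_t$-measurable with $\E_ta_t^2$ bounded, and $s_t\in\R^m$ is bounded and $\cF_{t-1}$-measurable.
\end{definition}

For $\xi\in\cX_t$ and $y\in\cU_t$, let $J_t(\xi,y)$ be the cost incurred from time $t$ on when $x_t=\xi$ and the control is $y$. Minimizing it over $y$ is called a tail problem. By Assumptions \ref{A1}--\ref{A2},
\begin{equation}\label{quad}
J_t(\xi,y)=\ip{M_ty}{y}+2\ip{L_t\xi+h_t}{y}+J_t(\xi,0),
\end{equation}
where $M_t$ is bounded and self-adjoint on $\cU_t$, $L_t:\cX_t\to\cU_t$ is bounded, and $h_t\in\cU_t$. The operators $M_t$ and $L_t$ do not depend on the inhomogeneous terms. We call $M=M_0$ the \emph{Hessian}. A scalar extension satisfies Assumptions \ref{A1}--\ref{A2} and has the same Hessian.

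For a bounded operator $T\ge0$, let $\gamma(T)=\inf(\mathrm{spec}\,T\setminus\{0\})$, with $\gamma(0)=\infty$ and $1/\infty=0$. By the spectral theorem, this is the best constant in (\ref{growth}) for $T$. It is positive exactly when $T$ has closed range, and then $\|T^\dagger\|=1/\gamma(T)$. When $M\ge0$ we write
\[
\gamma=\gamma(M),\qquad \gamma_*=\min_{t\in\mathbb N}\gamma(M_t).
\]

The first lemma is standard, and its proof is included for completeness.

\begin{lemma}\label{lem1}
Let $T$ be bounded and self-adjoint on a real Hilbert space, and let $\phi_h(u)=\ip{Tu}{u}+2\ip{h}{u}$.

(1) If $\phi_h$ is bounded below, then $T\ge0$ and $h\perp\ker T$. If $T\ge0$, then $u$ is a minimizer if and only if $Tu+h=0$.

(2) Let $T\ge0$. Then $\gamma(T)>0$ if and only if every $\phi_h$ that is bounded below has a minimizer. In this case, such a $\phi_h$ satisfies
\begin{equation}\label{PL}
\phi_h(u)-\inf\phi_h\le\|Tu+h\|^2/\gamma(T).
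\end{equation}
\end{lemma}

\emph{Proof:}
Part (1) follows by restricting $\phi_h$ to lines. Let $\gamma(T)>0$ and $h\perp\ker T$. Then $-T^\dagger h$ is a minimizer, and $\phi_h(u)-\inf\phi_h=\ip{T^\dagger r}{r}$ with $r=Tu+h$. This gives (\ref{PL}).

If $\gamma(T)=0$, there are disjoint intervals $I_k\subset(0,4^{-k}]$ whose spectral projections $\mathsf P_k$ are nonzero. Choose unit vectors $e^k=\mathsf P_ke^k$, and put $\zeta=\sum_k2^{-k}e^k$ and $h=T^{1/2}\zeta$. Then $\phi_h\ge-\|\zeta\|^2$. A minimizer $u$ would satisfy $T^{1/2}\mathsf P_ku=-2^{-k}e^k$. Hence $\|\mathsf P_ku\|\ge1$ for all $k$, which is impossible.
\eop

The second lemma relates the tail problems to each other.

\begin{lemma}\label{lem2}
(1) $M_t$ is the compression of $M$ to $\cU_t$. If $M\ge0$, then $\ker M_t=\cU_t\cap\ker M$. For $t\le N-2$ and $y\in\cU_{t+1}$,
\begin{equation}\label{block}
M_ty=\big(\E_t[G_t'L_{t+1}^*y],\ M_{t+1}y\big).
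\end{equation}

(2) The operator $L_t$ and all bounded Borel functions of $M_t$ commute with multiplication by bounded $\cF_{t-1}$-measurable scalars. Any bounded operator $T:\cX_t\to\cZ_t$ with this property is multiplication by an $\cF_{t-1}$-measurable matrix $K$ with $\|K\|_\infty=\|T\|$.

(3) If $V(x_0)>-\infty$ and $x$ is the state of any $u\in\cU$, then $J_t(x_t,\cdot)$ is bounded below. If $u^\circ$ is the optimal control of least norm at $x_0$ and $x^\circ$ is its state, then $y=(u^\circ_s)_{s\ge t}$ satisfies
\begin{equation}\label{tail}
M_ty+L_tx^\circ_t+h_t=0,\qquad y\perp\ker M_t .
\end{equation}
\end{lemma}

\emph{Proof:}
(1) In the homogeneous problem with $x_0=0$, a control in $\cU_t$ gives $x_t=0$. This proves the first assertion. The second follows because the kernel of a nonnegative operator is the zero set of its quadratic form. Let $J^0_{t+1}$ denote the homogeneous tail cost. For $z\in\cZ_t$ and $y\in\cU_{t+1}$ we have
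\begin{equation}\label{split}
\ip{M_t(z,y)}{(z,y)}=\E[z'R_tz]+J^0_{t+1}(G_tz,y).
\end{equation}
The mixed term is $2\ip{L_{t+1}G_tz}{y}$, which gives (\ref{block}).

(2) Multiplying $(\xi,y)$ by such a scalar multiplies the homogeneous state by the same scalar. The scalar can therefore be moved from one argument of the bilinear form of $J_t^0$ to the other. So it commutes with $L_t$ and $M_t$, and hence with functions of $M_t$. For the last assertion, take as the columns of $K$ the images under $T$ of the constant coordinate vectors. Then $T\xi=K\xi$ for bounded $\xi$. Taking $\xi=1_Aa$, with $A\in\cF_{t-1}$ and $a\in\mathbb Q^n$, gives $|K|\le\|T\|$ a.s. By density, $T\xi=K\xi$ for all $\xi$.

(3) Keep the control fixed before time $t$ and vary it afterwards. This gives the lower bound and the equation in (\ref{tail}). The orthogonality follows from $u^\circ\perp\ker M$ and part (1).
\eop

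\section{Open-Loop Solvability by Truncation Method}

For a symmetric matrix $Y$ and $\tau\ge0$, define $Y^{[\tau]}$ by replacing each eigenvalue $\lambda>\tau$ by $1/\lambda$, and every other eigenvalue by $0$. This is a Borel function of $Y$. The \emph{truncated Riccati equation} and its adjoint equation are
\begin{equation}\label{ric}
\begin{aligned}
P_t&=Q_t+\E_t[F_t'P_{t+1}F_t]-\hat S_t'\hat R_t^{[\tau]}\hat S_t, & P_N&=H,\\
p_t&=q_t+\E_t[F_t'(P_{t+1}f_t+p_{t+1})]-\hat S_t'\hat R_t^{[\tau]}\hat\rho_t, & p_N&=g,
\end{aligned}
\end{equation}
where
\[
\hat R_t=R_t+\E_t[G_t'P_{t+1}G_t],\quad
\hat S_t=S_t+\E_t[G_t'P_{t+1}F_t],\quad
\hat\rho_t=\rho_t+\E_t[G_t'(P_{t+1}f_t+p_{t+1})].
\]
The \emph{truncated strategy} is
\begin{equation}\label{strat}
K_t=-\hat R_t^{[\tau]}\hat S_t,\qquad v_t=-\hat R_t^{[\tau]}\hat\rho_t .
\end{equation}
Its outcome and state are denoted by $u^\tau$ and $x^\tau$. The matrix $\Pi_t=\hat R_t\hat R_t^{[\tau]}$ is the orthogonal projection onto the eigenspaces that are retained.

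For $z\in\cZ_t$, let $\tilde z\in\cU_t$ be the following control of the homogeneous system with $x_0=0$. It is zero before time $t$, equals $z$ at time $t$, and equals $K_sx_s$ at each time $s>t$.

\begin{lemma}\label{lem3}
For every $\tau>0$, (\ref{ric}) has a unique solution, and (\ref{strat}) is a closed-loop strategy. Let $u\in\cU$ have state $x$, and put $d_t=u_t-K_tx_t-v_t$. Then
\begin{equation}\label{square}
J(x_0,u)=J(x_0,u^\tau)+\sum_{t\in\mathbb N}\E\big[d_t'\hat R_td_t+2d_t'(I-\Pi_t)(\hat S_tx_t+\hat\rho_t)\big].
\end{equation}
Moreover,
\begin{equation}\label{pivot}
\ip{M\tilde z}{\tilde z}=\E[z'\hat R_tz],\qquad z\in\cZ_t .
\end{equation}
In particular, $M\ge0$ implies $\hat R_t\ge0$ a.s.
\end{lemma}

\emph{Proof:}
Suppose that $P_{t+1}$ is bounded and $p_{t+1}\in\cX_{t+1}$. By Assumption \ref{A1} and the conditional Cauchy--Schwarz inequality, $\hat R_t$ and $\hat S_t$ are bounded and $\hat\rho_t\in\cZ_t$. Since $|\hat R_t^{[\tau]}|\le1/\tau$, the matrices $K_t,P_t$ are bounded and $v_t,p_t$ are square integrable. Backward induction proves the first assertion.

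Put $W_t(x)=x'P_tx+2p_t'x$ and $\beta_t=\hat S_tx_t+\hat\rho_t$. Let $\ell_t$ be the running cost at time $t$ in (\ref{cost}). Expanding with (\ref{sys}) and (\ref{ric}) gives
\[
\ell_t+\E_tW_{t+1}(x_{t+1})-W_t(x_t)=u_t'\hat R_tu_t+2u_t'\beta_t+\beta_t'\hat R_t^{[\tau]}\beta_t+c_t ,
\]
where $c_t=\E_tW_{t+1}(f_t)-\hat\rho_t'\hat R_t^{[\tau]}\hat\rho_t$ is integrable and does not depend on $u$. After the substitution $u_t=d_t-\hat R_t^{[\tau]}\beta_t$, the right side becomes
\[
d_t'\hat R_td_t+2d_t'(I-\Pi_t)\beta_t+c_t .
\]
Take expectations and sum over $t$. Since $d=0$ for $u=u^\tau$, we obtain (\ref{square}).

Finally, apply (\ref{square}) to the homogeneous problem with $x_0=0$ and $u=\tilde z$. Then $d_s=0$ for $s\ne t$, while $d_t=z$ and $x_t=0$. This gives (\ref{pivot}).
\eop

The main result of this section says that the truncated control satisfies an inequality opposite to (\ref{PL}). For a small threshold, the two inequalities are compatible only at a minimizer.

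\begin{theorem}\label{thm1}
Let $\tau>0$ and $V(x_0)>-\infty$. Put $h=L_0x_0+h_0$ and $\Delta=J(x_0,u^\tau)-V(x_0)$. Let $\tau_t\in[0,\tau]$ be constants with $(I-\Pi_t)\hat R_t\le\tau_tI$ a.s. (the choice $\tau_t=\tau$ is always allowed), and let $\bar\tau=\sum_{t\in\mathbb N}\tau_t$.

(1) The vector $r=Mu^\tau+h$ has components $r_t=(I-\Pi_t)(\hat S_tx_t^\tau+\hat\rho_t)$, and $\|r\|^2\le\bar\tau\Delta$.

(2) If $u^*$ is an optimal control at $x_0$, then $\Delta\le\bar\tau\|u^*\|^2\le N\tau\|u^*\|^2$.

(3) If $\bar\tau=0$ or $\bar\tau<\gamma$, then $u^\tau$ is optimal. In particular, this holds whenever $\tau<\gamma/N$.
\end{theorem}

\emph{Proof:}
(1) Define $r_t$ by the stated formula. Since $\hat R_t^{[\tau]}(I-\Pi_t)=0$,
\begin{equation}\label{orth}
K_t'r_t=0,\qquad r_t'u_t^\tau=0 .
\end{equation}
Let $y\in\cU$, and let $x^y$ be its homogeneous state starting from $0$. For $u=u^\tau+\lambda y$ we have $d_t=\lambda(y_t-K_tx_t^y)$. By (\ref{orth}), the coefficient of $\lambda$ in (\ref{square}) is $2\ip{r}{y}$. By (\ref{quad}) it is also $2\ip{Mu^\tau+h}{y}$. Hence $r=Mu^\tau+h$.

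Fix $t$ and take $z=r_t$. Then (\ref{orth}) gives $\ip{r}{\tilde z}=\|r_t\|^2$. Since $\Pi_tz=0$, (\ref{pivot}) gives $\ip{M\tilde z}{\tilde z}\le\tau_t\|r_t\|^2$. Therefore, for every $\lambda>0$,
\[
V(x_0)\le J(x_0,u^\tau-\lambda\tilde z)\le J(x_0,u^\tau)-(2\lambda-\lambda^2\tau_t)\|r_t\|^2 .
\]
Choose $\lambda=1/\tau_t$ if $\tau_t>0$, and let $\lambda\to\infty$ otherwise. In both cases $\|r_t\|^2\le\tau_t\Delta$. Summing over $t$ proves (1).

(2) We have $M(u^\tau-u^*)=r$. By (\ref{orth}) and part (1),
\[
\Delta=\ip{M(u^\tau-u^*)}{u^\tau-u^*}=-\ip{r}{u^*}\le(\bar\tau\Delta)^{1/2}\|u^*\| .
\]

(3) By Lemma \ref{lem1}, $M\ge0$. If $\bar\tau=0$, then $r=0$, so $u^\tau$ is optimal. If $\bar\tau<\gamma$, then (\ref{PL}) and part (1) give $\Delta\le(\bar\tau/\gamma)\Delta$, so $\Delta=0$.
\eop

\begin{remark}\label{rem1}
These proofs do not use that $\cF_{-1}$ is trivial or that $x_0$ is deterministic. Lemma \ref{lem3} and Theorem \ref{thm1} therefore apply to every tail problem, with the same solution of (\ref{ric}).
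\end{remark}

Under (D), a small threshold discards no positive eigenvalue. This leads to the following strengthening of the equivalence in \cite{SWL}.

\begin{theorem}\label{thm2}
Assume (D), and define $(K,v)$ by (\ref{ric})--(\ref{strat}) with $\hat R_t^\dagger$ in place of $\hat R_t^{[\tau]}$. This is a closed-loop strategy with deterministic gain. For each $x_0$, the following are equivalent:

(1) $V(x_0)>-\infty$;

(2) Problem (SLQ) is open-loop solvable at $x_0$;

(3) $(K,v)$ is optimal at $x_0$;

(4) for all $t\in\mathbb N$ we have $\hat R_t\ge0$, and $\hat S_tx_t+\hat\rho_t\in\mathrm{Range}(\hat R_t)$ a.s. along the state of every $u\in\cU$.

Consequently, open-loop, weak closed-loop and closed-loop solvability are equivalent. Moreover, $M\ge0$ implies $\gamma\ge\gamma_*>0$.
\end{theorem}

\emph{Proof:}
Under (D), backward induction shows that $P_t,\hat R_t,\hat S_t$ are deterministic, both for the pseudoinverse recursion and for (\ref{ric}) with threshold $0$. So both recursions are well defined and give closed-loop strategies. Fix $\tau>0$ below all positive eigenvalues of the matrices $\hat R_t$ in the latter recursion. By backward induction, the thresholds $\tau$ and $0$ give the same solution. Hence Theorem \ref{thm1} applies with all $\tau_t=0$.

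Since $Y^{[0]}=Y^\dagger$ for $Y\ge0$, the truncated and pseudoinverse recursions coincide as soon as either of them has $\hat R_t\ge0$ for all $t$. This is the case under (4). By Lemmas \ref{lem1} and \ref{lem3}, it is also the case under (1).

Now (1)$\Rightarrow$(3) is Theorem \ref{thm1}(3), and (3)$\Rightarrow$(2)$\Rightarrow$(1) is clear. Under (1), the tail problem from $(t,x_t)$ is bounded below by Lemma \ref{lem2}(3). Applying Theorem \ref{thm1}(1) to it gives $(I-\Pi_t)(\hat S_tx_t+\hat\rho_t)=0$, so (4) holds. Conversely, (4) and (\ref{square}) give (3).

Finally, let $M\ge0$. Take $\xi=0$, let $f,q,g$ vanish, and let $\rho\in\cU_t$ be arbitrary. Then $J_t(0,y)=\ip{M_ty}{y}+2\ip{\rho}{y}$. By Theorem \ref{thm1}(3) and Remark \ref{rem1}, this functional has a minimizer whenever it is bounded below. Lemma \ref{lem1}(2) gives $\gamma(M_t)>0$.
\eop

\begin{remark}
Condition (4) is the counterpart, for random inhomogeneous terms and without delay, of the range conditions in \cite[Theorems 4.2 and 4.9]{NYZZ}. Example \ref{ex1} shows that the pseudoinverse cannot replace truncation for general random coefficients, even when $\gamma>0$. Indeed, there $M=\Gamma^*\Gamma$ with $\Gamma u=u_1+\delta u_2$. Since $\Gamma\Gamma^*=1+\delta^2$, we have $\gamma=1$.
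\end{remark}

\section{Closed-Loop Solvability of Problem (SLQ)}

We now prove a converse to Theorem \ref{thm1}. A bounded feedback forces a pointwise bound on its outcome. To violate that bound when $\gamma=0$, we need nearly flat directions of the cost that concentrate on events of small probability.

\begin{lemma}\label{lem4}
Let $M\ge0$ and $\gamma=0$. Then there are unit vectors $e^k\in\cU$ such that $e^k\perp\ker M$, $\|Me^k\|\to0$, and $e^k\to0$ in probability.
\end{lemma}

\emph{Proof:}
Call $A\in\cF_{t-1}$ \emph{$t$-singular} if there are unit vectors $e^k\in1_A\cU_t$ with $e^k\perp\ker M_t$ and $\ip{Me^k}{e^k}\to0$. Call such a sequence a \emph{witness}. Since $M\ge0$, a witness satisfies $\|Me^k\|\to0$, and hence $\|M_te^k\|\to0$. It tends weakly to $0$, because $\ker M_t+\mathrm{Range}(M_t)$ is dense in $\cU_t$.

We claim that every $t$-singular set has a witness that tends to $0$ in probability. Since $\Omega$ is $0$-singular, this proves the lemma. We use backward induction on $t$. There is no $N$-singular set, because $\cU_N=\{0\}$.

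Let $A$ be $t$-singular. In any finite partition of $A$ into sets of $\cF_{t-1}$, some member is $t$-singular. Indeed, by Lemma \ref{lem2}(2) the indicators of the members commute with $M_t$ and preserve $(\ker M_t)^\perp$, and one member carries a fixed fraction of $\|e^k\|^2$ for infinitely many $k$. By Saks' lemma \cite[Lemma IV.9.7]{DS}, for each $j\ge1$ there is a finite partition of $A$ whose members are atoms of $\cF_{t-1}$ or have probability at most $1/j$. Hence one of the following cases occurs.

\emph{Case 1: for each $j$, $A$ contains a $t$-singular set $A_j$ with $\mathbb P(A_j)\le1/j$.} From a witness for $A_j$, choose one vector $e^j$ with $\ip{Me^j}{e^j}\le1/j$. These vectors form the required witness.

\emph{Case 2: $A$ contains a $t$-singular atom.} We may assume that $A$ is this atom. Then $1_A\cZ_t$ has dimension $m$. Write a witness as $(z^k,y^k)\in1_A\cZ_t\oplus1_A\cU_{t+1}$. Weak convergence gives $\|z^k\|\to0$. Hence $\|y^k\|\to1$ and $\ip{My^k}{y^k}\to0$. Also $y^k\perp\ker M_{t+1}$, because $\ker M_{t+1}\subseteq\ker M_t$. So $A$ is $(t+1)$-singular. By the induction hypothesis, it has a witness $\hat e^k\in1_A\cU_{t+1}$ that tends to $0$ in probability.

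It remains to make $\hat e^k$ orthogonal to $\ker M_t$. Let $\mathcal K$ be the orthogonal complement of $1_A\ker M_{t+1}$ in $1_A\ker M_t$. By Lemma \ref{lem2}(1), $\pi_t$ is injective on $\mathcal K$, so $\dim\mathcal K\le m$. The projection of $\hat e^k$ onto $\ker M_t$ equals its projection onto $\mathcal K$. This projection tends to $0$ in norm, since $\hat e^k$ tends weakly to $0$. Subtracting it and normalizing gives the required witness.
\eop

We can now state the main result.

\begin{theorem}\label{thm3}
Suppose that Problem (SLQ) is open-loop solvable. The following are equivalent:

(1) $\gamma>0$;

(2) every open-loop solvable scalar extension of Problem (SLQ) is closed-loop solvable;

(3) there is $\tau>0$ such that, for all inhomogeneous terms, the truncated strategy is optimal at every $x_0$ with $V(x_0)>-\infty$;

(4) for all inhomogeneous terms, the problem is open-loop solvable at every $x_0$ with $V(x_0)>-\infty$.

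When these conditions hold, Problem (SLQ) is closed-loop solvable, and (\ref{strat}) is optimal at every $x_0$ for each $0<\tau<\gamma/N$.
\end{theorem}

\emph{Proof:}
Open-loop solvability gives $M\ge0$. The last assertion and (1)$\Rightarrow$(3) follow from Theorem \ref{thm1}(3). So does (1)$\Rightarrow$(2), because an extension has the same Hessian. The implication (3)$\Rightarrow$(4) is clear. For (4)$\Rightarrow$(1), take $x_0=0$, let $f,q,g$ vanish, let $\rho$ range over $\cU$, and apply Lemma \ref{lem1}(2).

(2)$\Rightarrow$(1). Suppose that $\gamma=0$, and take $e^k$ from Lemma \ref{lem4}. We construct an extension that violates (2).

\emph{Step 1: a majorant.} For $\eta\in\cU$ and $0\le t\le N$, define $\cF_{t-1}$-measurable variables by
\[
\chi_t[\eta]=1+\Big(\E_t\sum_{j=t}^{N-1}|\eta_j|^2\Big)^{1/2},\qquad
Y_0[\eta]=\chi_0[\eta],\qquad
Y_{t+1}[\eta]=\chi_{t+1}[\eta]+(|F_t|+|G_t|)Y_t[\eta].
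\]
By the conditional Minkowski inequality, $\eta\mapsto\chi_t[\eta]$ is Lipschitz from $\cU$ to $L^2$. By Assumption \ref{A1}, so is $\eta\mapsto Y_t[\eta]$. Put
\[
\Lambda(\eta,e)=\sum_{t\in\mathbb N}\E\big[Y_t[\eta]\,|e_t|\big],\qquad e\in\cU .
\]
Then, for a constant $C$,
\begin{equation}\label{lip}
|\Lambda(\eta,e)-\Lambda(\hat\eta,e)|\le C\|\eta-\hat\eta\|\,\|e\| .
\end{equation}
The variables $|e_t^k|$ are bounded in $L^2$ and tend to $0$ in probability, so they tend weakly to $0$ in $L^2$. Consequently $\Lambda(\eta,e^k)\to0$ and $\ip{u}{e^k}\to0$ for fixed $\eta,u\in\cU$.

\emph{Step 2: a control that escapes the majorant.} For $j\ge1$, let
\[
\mathcal O_j=\{u\in\cU:\ \ip{u}{e}>j\Lambda(Mu,e)\ \text{for some }e\perp\ker M\}.
\]
This set is open by (\ref{lip}). For $u\in\cU$ and $\lambda>0$ we have $\ip{u+\lambda e^k}{e^k}\to\lambda$, whereas
\[
\Lambda\big(M(u+\lambda e^k),e^k\big)\le\Lambda(Mu,e^k)+C\lambda\|Me^k\|\to0 .
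\]
Thus $u+\lambda e^k\in\mathcal O_j$ for large $k$, and $\mathcal O_j$ is dense. By Baire's theorem there is $\bar u\in\bigcap_j\mathcal O_j$.

\emph{Step 3: the extension.} Put $\eta=M\bar u$, $\bar\chi_t=\chi_t[\eta]$, and
\[
a_t=\bar\chi_{t+1}/\bar\chi_t,\qquad s_t=-\eta_t/\bar\chi_t .
\]
Then $|s_t|\le1$. The conditional Minkowski inequality gives
\[
(\E_t\bar\chi_{t+1}^2)^{1/2}\le1+\Big(\E_t\sum_{j>t}|\eta_j|^2\Big)^{1/2}\le\bar\chi_t ,
\]
so $\E_ta_t^2\le1$. Hence $(a,s)$ defines a scalar extension.

Since $\cF_{-1}$ is trivial, $\bar\chi_0$ is a positive number. Every initial value of the new state can therefore be written as $\alpha\bar\chi_0$ with $\alpha\in\R$. The new state is then $\alpha\bar\chi_t$, and the extended cost is
\[
J(x_0,u)-2\alpha\ip{M\bar u}{u}.
\]
If $u^*$ minimizes $J(x_0,\cdot)$, then $u^*+\alpha\bar u$ minimizes the extended cost, by Lemma \ref{lem1}(1). So the extension is open-loop solvable.

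\emph{Step 4: no bounded gain is optimal.} Suppose that the feedback $K_tx_t+k_t\chi_t+v_t$ is optimal at every initial value, with $|K_t|\le\kappa$ and $|k_t|\le\kappa$. Let $u$ and $x$ be the differences of the controls and states that it generates from $(0,\bar\chi_0)$ and from $(0,0)$. Subtracting the two optimality conditions gives $Mu=M\bar u$. Moreover,
\[
u_t=K_tx_t+k_t\bar\chi_t,\qquad x_{t+1}=F_tx_t+G_tu_t,\qquad x_0=0 .
\]
It follows that $|u_t|\le\kappa(|x_t|+\bar\chi_t)$ and
\[
|x_{t+1}|+\bar\chi_{t+1}\le(1+\kappa)(|F_t|+|G_t|)(|x_t|+\bar\chi_t)+\bar\chi_{t+1}.
\]
By induction, $|x_t|+\bar\chi_t\le(1+\kappa)^tY_t[\eta]$, and so $|u_t|\le(1+\kappa)^NY_t[\eta]$. Since $u-\bar u\in\ker M$, every $e\perp\ker M$ satisfies
\[
\ip{\bar u}{e}=\ip{u}{e}\le(1+\kappa)^N\Lambda(M\bar u,e).
\]
This contradicts $\bar u\in\mathcal O_j$ for $j\ge(1+\kappa)^N$.
\eop

When $\gamma=0$, a feedback representation still exists if the gain may be unbounded. The next result extends the equivalence of \cite{SWL} to random coefficients. As in \cite{WSY}, the gain is recovered from matrix-valued optimal controls and states.

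\begin{theorem}\label{thm4}
Problem (SLQ) is open-loop solvable if and only if it is weakly closed-loop solvable.
\end{theorem}

\emph{Proof:}
Weak closed-loop solvability implies open-loop solvability by definition. Conversely, suppose that the problem is open-loop solvable. The optimal control of least norm is the unique solution of $Mu=-L_0x_0-h_0$ in $(\ker M)^\perp$, so it is affine in $x_0$. Write this control and its state as
\[
u_t^\circ=U_tx_0+\hat u_t,\qquad x_t^\circ=X_tx_0+\hat x_t ,
\]
where $U_t,X_t$ are square integrable $\cF_{t-1}$-measurable matrices.

Fix $t$. For $\alpha\in\R^n$, subtract the relations (\ref{tail}) at $x_0=0$ from those at $x_0=\alpha$. This shows that $y^\alpha=(U_s\alpha)_{s\ge t}$ satisfies
\[
M_ty^\alpha=-L_tX_t\alpha,\qquad y^\alpha\perp\ker M_t .
\]
By Lemma \ref{lem2}(2), both relations remain true for bounded $\cF_{t-1}$-measurable $\alpha$. Let $\alpha$ be a column of $I-X_t^\dagger X_t$. Then $X_t\alpha=0$, so $y^\alpha=0$. Hence $U_t=U_tX_t^\dagger X_t$.

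Put $K_t=U_tX_t^\dagger$ and $v_t=\hat u_t-K_t\hat x_t$. Then $u^\circ_t=K_tx^\circ_t+v_t$ for every $x_0$. By forward induction, the outcome of $(K,v)$ is $u^\circ$.
\eop

\section{Closed-Loop Gains by Perturbation Method}

Throughout this section, $M\ge0$. The perturbed gains depend on all the tail problems, so the relevant constant is $\gamma_*$. Under (D) it is positive by Theorem \ref{thm2}. Under (C) it equals $\gamma$, as we show first.

\begin{lemma}\label{lem5}
Under (C), $\mathrm{spec}\,M_{t+1}\subseteq\mathrm{spec}\,M_t$ for $t\le N-2$. Hence $\gamma_*=\gamma$.
\end{lemma}

\emph{Proof:}
After composing $\theta_t$ with its distribution function, we may assume that it is uniform on $(0,1)$. Let $\xi_k\in\{-1,1\}$ be the $k$th Rademacher function of $\theta_t$. Then $\E_t[\xi_j\xi_k]=0$ for $j\ne k$. By the conditional Bessel inequality, $\E_t[\xi_kZ]\to0$ in $L^2$ for every $Z\in L^2$. By approximation, $\E_t[\xi_kZ]\to0$ in $L^1$ for every $Z\in L^1$.

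Let $y\in\cU_{t+1}$ and $Z=G_t'L_{t+1}^*y$. Then $|\E_t[\xi_kZ]|^2\le c\,\E_t|L_{t+1}^*y|^2$, and the right side is integrable. Dominated convergence gives $\E_t[\xi_kZ]\to0$ in $L^2$. By (\ref{block}) and Lemma \ref{lem2}(2), for real $\lambda$,
\[
(M_t-\lambda)(\xi_ky)=\big(\E_t[\xi_kZ],\ \xi_k(M_{t+1}-\lambda)y\big).
\]
Thus $\|(M_t-\lambda)(\xi_ky)\|\to\|(M_{t+1}-\lambda)y\|$, while $\|\xi_ky\|=\|y\|$. Every point in the spectrum of a self-adjoint operator is an approximate eigenvalue, so the inclusion follows.
\eop

For $\varepsilon>0$, replace $R_t$ by $R_t+\varepsilon I$, as in \cite{SLY,WSY,SWL}. The Hessian becomes $M+\varepsilon$, and (\ref{pivot}) gives $\hat R_t\ge\varepsilon I$. For $0<\tau<\varepsilon$, equation (\ref{ric}) is therefore the ordinary Riccati equation. Denote its strategy by $(K^\varepsilon,v^\varepsilon)$. By (\ref{square}) and Remark \ref{rem1}, this strategy is optimal for every perturbed tail problem. Such a problem has the unique minimizer $-(M_t+\varepsilon)^{-1}(L_t\xi+h_t)$. Comparing first components, we get
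\begin{equation}\label{res}
K_t^\varepsilon=-\pi_t(M_t+\varepsilon)^{-1}L_t,\qquad v_t^\varepsilon=-\pi_t(M_t+\varepsilon)^{-1}h_t .
\end{equation}
When $\gamma_*>0$, define
\[
K_t^\circ=-\pi_tM_t^\dagger L_t,\qquad v_t^\circ=-\pi_tM_t^\dagger h_t,\qquad K_t^-=-\pi_t(I-M_t^\dagger M_t)L_t .
\]
By Lemma \ref{lem2}(2), $K_t^\circ$ and $K_t^-$ are bounded $\cF_{t-1}$-measurable matrices.

\begin{theorem}\label{thm5}
Let $M\ge0$ and $\gamma_*>0$. (Given $M\ge0$, the second condition holds under (D), and it holds under (C) when $\gamma>0$.)

(1) $(K^\circ,v^\circ)$ is a closed-loop strategy with $\|K_t^\circ\|_\infty\le\|L_t\|/\gamma_*$. Whenever $V(x_0)>-\infty$, its outcome is the optimal control of least norm.

(2) For every $\varepsilon>0$ and $t\in\mathbb N$,
\begin{align*}
\|K_t^\varepsilon-\varepsilon^{-1}K_t^--K_t^\circ\|_\infty&\le\varepsilon\|L_t\|/\gamma_*^2,\\
\|2K_t^{2\varepsilon}-K_t^\varepsilon-K_t^\circ\|_\infty&\le3\varepsilon\|L_t\|/\gamma_*^2,\\
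\|2v_t^{2\varepsilon}-v_t^\varepsilon-v_t^\circ\|&\le3\varepsilon\|h_t\|/\gamma_*^2 .
\end{align*}
In particular, $K_t^\varepsilon$ converges as $\varepsilon\to0$ if and only if $K_t^-=0$.

(3) For every $0<\tau<\gamma_*$, the truncated strategy is optimal at each $x_0$ with $V(x_0)>-\infty$.
\end{theorem}

\emph{Proof:}
(1) The bound follows from $\|M_t^\dagger\|\le1/\gamma_*$. If $V(x_0)>-\infty$, an optimal control exists by Lemma \ref{lem1}(2). By (\ref{tail}), the tail of the least-norm one is $-M_t^\dagger(L_tx_t^\circ+h_t)$. Its first component is $K_t^\circ x_t^\circ+v_t^\circ$.

(2) On $\ker M_t$, the operator $(M_t+\varepsilon)^{-1}$ equals $\varepsilon^{-1}$, and $2(M_t+2\varepsilon)^{-1}-(M_t+\varepsilon)^{-1}$ vanishes. Every other spectral value $\lambda$ is at least $\gamma_*$, and satisfies
\[
\Big|\frac1{\lambda+\varepsilon}-\frac1\lambda\Big|\le\frac{\varepsilon}{\lambda^2},\qquad
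\Big|\frac2{\lambda+2\varepsilon}-\frac1{\lambda+\varepsilon}-\frac1\lambda\Big|
=\frac{\varepsilon(3\lambda+2\varepsilon)}{\lambda(\lambda+\varepsilon)(\lambda+2\varepsilon)}\le\frac{3\varepsilon}{\lambda^2}.
\]
The estimates now follow from (\ref{res}), the spectral theorem and Lemma \ref{lem2}(2).

(3) By Theorem \ref{thm1}(3), it suffices to prove $(I-\Pi_t)\hat R_t=0$ for all $t$. This follows from (\ref{pivot}) if $M=0$, so let $\gamma_*<\infty$. Assume that the identity holds at all times after $t$, and let $z\in\cZ_t$. Since $M_t\ge0$, (\ref{split}) shows that $J^0_{t+1}(G_tz,\cdot)$ is bounded below. By Theorem \ref{thm1}(3) with $\bar\tau=0$, the truncated feedback minimizes it. Hence (\ref{pivot}) gives
\[
\E[z'\hat R_tz]=\min_{y\in\cU_{t+1}}\ip{M_t(z,y)}{(z,y)} .
\]
As $\hat R_t\ge0$, it follows that $\hat R_t$ annihilates $\pi_t\ker M_t$.

Now let $z$ lie a.s. in the sum of the eigenspaces of $\hat R_t$ with eigenvalues in $(0,\tau]$. Then $z\perp\pi_t\ker M_t$, so $\mathrm{dist}(\tilde z,\ker M_t)\ge\|z\|$. Therefore
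\[
\gamma_*\|z\|^2\le\ip{M_t\tilde z}{\tilde z}=\E[z'\hat R_tz]\le\tau\|z\|^2 ,
\]
and $z=0$. Thus $\hat R_t$ has no eigenvalue in $(0,\tau]$ a.s., which completes the induction.
\eop

\section{Numerical Examples}

The first example concerns the constants in Theorems \ref{thm1} and \ref{thm5}.

\begin{example}
Take the trivial filtration, $x_{t+1}=x_t+u_t\in\R$ and $J=x_N^2$. Then $M$ is the $N\times N$ matrix of ones, so $\gamma=N$. The least-norm optimal control is $u^*_t=-x_0/N$.

At the threshold $\tau=\gamma/N=1$ we get $P_t=\hat R_t=1$ and $K_t=0$. Hence
\[
\Delta=x_0^2=N\tau\|u^*\|^2 .
\]
So the estimate of Theorem \ref{thm1}(2) is attained, and the strict inequality $\tau<\gamma/N$ cannot be relaxed.

Every optimal strategy satisfies $\prod_t(1+K_t)=0$, so some $K_t$ equals $-1$. On the other hand, $\|L_t\|/\gamma=\sqrt{N-t}/N\le N^{-1/2}$. Thus, without (C), $\gamma_*$ cannot be replaced by $\gamma$ in Theorem \ref{thm5}(1), whichever optimal gain is used.
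\end{example}

The next example has $\gamma=0$.

\begin{example}
Let $N=2$, let $\delta$ be uniform on $(0,1)$, and let $\cF_0=\cF_1=\sigma(\delta)$. Consider
\[
x_1=\delta x_0,\qquad x_2=x_1-\delta u_1,\qquad J=\E(u_0^2+x_2^2).
\]
Here $Mu=(u_0,\delta^2u_1)$, so $\gamma=0$. The unique optimal control is $(0,x_0)$. Every optimal feedback has $K_1=1/\delta$, which is not even integrable. The problem is weakly closed-loop solvable but not closed-loop solvable.

With the same cost, the system $x_1=x_0$, $x_2=\delta(x_1-u_1)$ has the same Hessian and the bounded optimal gain $K_1=1$. So the Hessian alone does not decide the closed-loop solvability of a single problem when $\gamma=0$. This is why Theorem \ref{thm3}(2) refers to extensions.
\end{example}

The last example lies in the setting of \cite{SWL}.

\begin{example}
Let $N=3$, $x_t=(x_t^{(1)},x_t^{(2)})'\in\R^2$ and $u_t\in\R$. Let the $w_t$ be independent standard Gaussian variables, and consider
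\[
x^{(1)}_{t+1}=x^{(2)}_{t+1}=(x^{(1)}_t+u_t)w_t,\qquad
J=\E\big[(x_3^{(1)})^2+2u_1(x_1^{(1)}-x_1^{(2)})\big].
\]
The second term of the cost vanishes along every trajectory, so $J\ge0$. Theorem \ref{thm2} gives $K_0=K_1=0$ and $K_2=(-1,0)$, with cost $0$. The problem is closed-loop solvable, although $\hat R_1=0$ and $\hat S_1=(1,-1)$. With the initial time fixed at $0$, the inclusion $\mathrm{Range}(\hat S_t)\subseteq\mathrm{Range}(\hat R_t)$ in \cite[Theorem 1]{SWL} is therefore not necessary.

For the perturbed problem, $P_2^\varepsilon=\mathrm{diag}(\varepsilon/(1+\varepsilon),0)$ and
\[
K_1^\varepsilon=\frac{(-1-2\varepsilon,\ 1+\varepsilon)}{\varepsilon(2+\varepsilon)}
=\frac1{2\varepsilon}(-1,\,1)+\Big(-\frac34,\,\frac14\Big)+O(\varepsilon).
\]
The gain diverges at time $1=N-2$, contrary to the convergence asserted in \cite[Lemma 5 and Theorem 5]{SWL}. The extrapolated gain $2K_1^{2\varepsilon}-K_1^\varepsilon$ tends to $K_1^\circ=(-3/4,\,1/4)$, in agreement with Theorem \ref{thm5}.
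\end{example}

\begin{remark}
Two problems are presented in \cite[Example 1 and Section V]{SWL} as open-loop but not closed-loop solvable. They do not contradict Theorem \ref{thm2}, because their values are $-\infty$ for $x_0\ne0$. In both, the control $u_0=0$, $u_1=-\lambda x_1$ has cost $(1-2\lambda)x_0^2$.
\end{remark}

\section{Conclusion}

We have studied finite-horizon discrete-time stochastic LQ problems with random coefficients satisfying Assumptions \ref{A1}--\ref{A2}. Under quadratic growth, a truncated Riccati equation gives a bounded feedback that is optimal wherever the value is finite, and the threshold $\gamma/N$ is sharp. Without quadratic growth, an open-loop solvable problem remains weakly closed-loop solvable, but it has an open-loop solvable scalar extension that is not closed-loop solvable. For deterministic coefficients, the growth condition follows from convexity. In that case the three notions of solvability coincide, and an optimal gain can be recovered from the perturbed gains by extrapolation.

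\begin{thebibliography}{99}

\bibitem{Kalman} R. E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol. 5, pp. 102--119, 1960.

\bibitem{Wonham} W. M. Wonham, ``On a matrix Riccati equation of stochastic control,'' \emph{SIAM J. Control}, vol. 6, pp. 681--697, 1968.

\bibitem{Bismut} J.-M. Bismut, ``Linear quadratic optimal stochastic control with random coefficients,'' \emph{SIAM J. Control Optim.}, vol. 14, pp. 419--444, 1976.

\bibitem{CLZ} S. Chen, X. Li, and X. Y. Zhou, ``Stochastic linear quadratic regulators with indefinite control weight costs,'' \emph{SIAM J. Control Optim.}, vol. 36, pp. 1685--1702, 1998.

\bibitem{ACZ} M. Ait Rami, X. Chen, and X. Y. Zhou, ``Discrete-time indefinite LQ control with state and control dependent noises,'' \emph{J. Global Optim.}, vol. 23, pp. 245--265, 2002.

\bibitem{SLY} J. Sun, X. Li, and J. Yong, ``Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems,'' \emph{SIAM J. Control Optim.}, vol. 54, pp. 2274--2308, 2016.

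\bibitem{WSY} H. Wang, J. Sun, and J. Yong, ``Weak closed-loop solvability of stochastic linear-quadratic optimal control problems,'' \emph{Discrete Contin. Dyn. Syst.}, vol. 39, pp. 2785--2805, 2019.

\bibitem{WLX} J. Wen, X. Li, and J. Xiong, ``Weak closed-loop solvability of stochastic linear quadratic optimal control problems of Markovian regime switching system,'' \emph{Appl. Math. Optim.}, vol. 84, pp. 535--565, 2021.

\bibitem{SWL} Y. Sun, X. Wu, and X. Li, ``Weak closed-loop solvability for discrete-time stochastic linear-quadratic optimal control,'' arXiv:2502.16229, 2025.

\bibitem{NYZZ} Y.-H. Ni, C. K.-F. Yiu, H. Zhang, and J.-F. Zhang, ``Delayed optimal control of stochastic LQ problem,'' arXiv:1703.01927, 2017.

\bibitem{SL} T. Song and B. Liu, ``Open-loop and closed-loop solvabilities for discrete-time mean-field stochastic linear quadratic optimal control problems,'' arXiv:2306.14496, 2023.

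\bibitem{WLM} Y. Wu, X. Li, and Q. Meng, ``Discrete-time LQ stochastic two-person nonzero-sum difference games with random coefficients: Open-loop Nash equilibrium,'' arXiv:2410.01741, 2024.

\bibitem{LWZ} Q. L\"u, T. Wang, and X. Zhang, ``Characterization of optimal feedback for stochastic linear quadratic control problems,'' \emph{Probab. Uncertain. Quant. Risk}, vol. 2, art. 11, 2017.

\bibitem{SXY} J. Sun, J. Xiong, and J. Yong, ``Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls,'' \emph{Ann. Appl. Probab.}, vol. 31, pp. 460--499, 2021.

\bibitem{Wright} S. J. Wright, ``Modified Cholesky factorizations in interior-point algorithms for linear programming,'' \emph{SIAM J. Optim.}, vol. 9, pp. 1159--1191, 1999.

\bibitem{DS} N. Dunford and J. T. Schwartz, \emph{Linear Operators, Part I: General Theory}. New York: Interscience, 1958.

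\end{thebibliography}

\end{document}
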